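# THE COMPLEXITY OF PRICING COMBINATORIAL MARKETS WITH CONDITIONAL BETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial prediction market quotes probabilities for many related events, and accepts conditional bets that are refunded when their condition fails. The tournament markets of Chen, Goel and Pennock illustrate two ways to keep such a market tractable: confine bets to a network of small treewidth, or allow only bets on a variable given its parents in an acyclic network. We study all languages on a product outcome space that are specified by listing which variables may be bet on given which others. We define a width $w$ that combines the two restrictions, and show that it governs tractability. With $d$ values per variable, the logarithmic market scoring rule computes each price in $d^{w+1}$ operations, up to a factor polynomial in the size of the language. Conversely, take any recursively enumerable class of languages with bounded arity and unbounded width. No deterministic market maker with approximately coherent prices has polynomial running time and polynomial worst-case loss on this class unless FPT = W[1], and none achieves exponent $o(w/\log w)$ unless the Exponential Time Hypothesis fails. If each variable occurs in boundedly many bet types, our reduction runs in polynomial time and works for a fixed $d$. We also determine exactly which distributions conditional bets can produce in the logarithmic market.

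*Key words and phrases.* Chain graphs, combinatorial markets, conditional bets, logarithmic market scoring rule, prediction markets, treewidth.

## 1. Introduction

Much of what people know about the future is conditional. A fan with no idea who will reach the final may know very well who would win if two particular teams got there. Combinatorial prediction markets collect such opinions through conditional bets and assemble them into one probability distribution [10]. Since that distribution lives on an exponentially large space, the designer has to decide which bets to allow.

Chen, Goel and Pennock [7] gave the first tractable examples, both for single-elimination tournaments. Their first language allows bets on how far a team advances. It is tractable because prices can be stored in a tree, but it makes apparently unrelated games dependent. Their second language allows only bets on a game given its two participants. It preserves the causal network, and each price is simply an entry of that network. The second argument does not need small treewidth, so treewidth cannot be the general criterion for tractability.

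In this paper we find the criterion. A language is a list of *types* $(S\mid T)$, each permitting all bets on the values of the variables $S$ given the values of the variables $T$. A simple merging procedure groups the types into *blocks*. The *width* $w$ is the largest treewidth of a block, after deleting the variables on which the whole block is conditioned. With $d$ values per variable, we prove the following.

1. The logarithmic market scoring rule (LMSR) computes each price in $d^{w+1}$ operations, up to a factor polynomial in the size of the language (Theorem 3.2).
2. No other deterministic market maker with approximately coherent prices does much better. For a recursively enumerable class of bounded arity, and assuming FPT $\ne$ W[1], polynomial time and polynomial loss are attainable if and only if the width is bounded. Under the Exponential Time Hypothesis (ETH), the exponent of $d$ cannot be $o(w/\log w)$ (Corollaries 3.1 and 3.3).
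3. If arity and degree are both bounded, then for a fixed $d$, any such market maker for any language of width $w$ can be used to solve 3-SAT instances of size $w^{\Omega(1)}$ (Corollary 3.2).
4. Under LMSR, traders can reach exactly the positive distributions that factor according to the blocks (Theorem 3.3). This determines which variables stay independent.

The algorithm is easy once the blocks have been identified, and the main work is in the lower bound. A market maker chooses its own prices and need not reveal a joint distribution. It can also make a condition as unlikely as it pleases, so a trader cannot simply bet on a constraint and wait for it to hold. We construct prices at which conditional bets nearly replicate unconditional ones. Bounded loss then lets a trader either drive the market to these prices, or learn enough to construct better ones.

The lower bounds concern product outcome spaces and languages containing every bet of a listed type. We do not obtain a full classification for binary variables or for unbounded arity.

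**Related Work.** Chen et al. [6] prove that LMSR pricing is #P-hard for several Boolean and permutation languages. Pennock and Xia [19] characterize the unconditional securities that preserve a decomposable Bayesian network, and Sun et al. [22] support conditional bets within the cliques of a junction tree. Both approaches need the entire network to have small treewidth. Pennock and Xia also ask which sets of securities keep a market compatible with a given network. Theorem 3.3 describes all attainable distributions for our languages. Markets with one conditional security per entry of a Bayesian network go back to Pennock and Wellman [18].

Abernethy et al. [1] build other market makers by convex optimization over the convex hull of the payoffs, and Kroer et al. [13] handle hard hulls by integer programming. For conditional bets that hull is not the right object: it can be intractable for a language of width zero. Dudík et al. [8] gain tractability by giving up coherence, which puts their mechanism outside our lower bound. More recent work relates LMSR to range searching [11] and designs market makers for parlays [20].

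Bounded treewidth is known to be necessary for constraint satisfaction [9, 16] and for inference in graphical models [4, 14]. The closest precedent for our blocks is the partition used by Miranda and Zaffalon [17] to check the coherence of conditional lower previsions. Their partition absorbs every predecessor of a cycle, whereas ours does not absorb through variables on which a whole part is conditioned.

Section 2 fixes the model, and Section 3 contains the main results. Appendix A shows that a single unconditional type can destroy tractability even for binary variables. Appendix B contains the proofs for Section 3.4.

## 2. Preliminaries

### 2.1. Prediction Markets

Let $V$ be a finite set of variables with values in an alphabet $\Sigma$ of size $d\ge2$. The outcome is $X\in\Sigma^V$.

*2.1.1. Betting Languages.* A *type* is a pair $e=(S_e\mid T_e)$ of disjoint subsets of $V$ with $S_e\neq\emptyset$. Its *scope* is $V_e=S_e\cup T_e$. Its *bets* are the pairs $A|B$ with $A=\{X_{S_e}=s\}$ and $B=\{X_{T_e}=t\}$. One share bought at price $\pi$ has net payoff $1_B(1_A-\pi)$. Taking $T_e=\emptyset$ gives unconditional bets.

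A *language* $\mathcal L$ is a set of $n$ types whose scopes cover $V$. It has *arity* at most $r$ if every scope has at most $r$ variables. It has *degree* at most $\Delta$ if every variable lies in the scopes of at most $\Delta$ types.

*2.1.2. The Logarithmic Rule.* LMSR with liquidity $b$ maintains a distribution $P$, initially uniform. Put $p=P(A|B)$. Buying $\alpha b$ shares of $A|B$, where $\alpha\in\mathbb R$, costs $b\log(e^\alpha p+1-p)$. The trade multiplies $P$ by

$$m=\frac{e^{\alpha 1_A}}{e^\alpha p+1-p}\ \text{ on }B,\qquad m=1\ \text{ off }B, \tag{2.1}$$

and its net payoff is $b\log m$ [7, 10]. Payoffs telescope, so the market maker loses at most $b|V|\log d$.

*2.1.3. General Market Makers.* A *market maker* is a deterministic online algorithm that receives $\mathcal L$, $d$ and a tolerance $\eta\in(0,1)$, and announces a loss bound $L\ge1$. In each round it posts a rational price in $[0,1]$ for every bet, and a trader buys one share of one bet. We require two properties.

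- **Coherence.** In each round there is a strictly positive distribution $P$ on $\Sigma^V$ such that the price of every bet $A|B$ is within $\eta$ of $P(A|B)$.
- **Bounded loss.** After any sequence of trades, their total net payoff is at most $L$ in every outcome.

We do not assume a cost function or path independence, and the market maker need not know $P$. It has *cost* $\Gamma=\Gamma(\mathcal L,d)\geq n$ if $L\le\Gamma\eta^{-O(1)}$ and the first $\tau$ rounds take time $\Gamma(\tau/\eta)^{O(1)}$, with exponents independent of $\mathcal L$ and $d$.

LMSR with $b=1/\eta$ has both properties. By Hoeffding's lemma, it charges between $p$ and $p+\eta/8$ for one share.

### 2.2. Treewidth

A *binary CSP* on a graph $G$ asks for an assignment of one of $d$ values to each vertex, subject to constraints on vertices and edges. We use the following results.

**(T1)** Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth, and write $w$ for the treewidth of $G$. Binary CSP on $\mathcal G$ cannot be decided in time $f(G)d^{O(1)}$ unless FPT = W[1] [9], nor in time $f(G)d^{o(w/\log w)}$ unless ETH fails [16]. Here and below, $f$ is any computable function.

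**(T2)** There is $\delta>0$ such that every graph of sufficiently large treewidth $w$ has a square grid minor of side at least $w^\delta$ [5].

**(T3)** Given a tree decomposition of $G$ of width $w$, the clique marginals of a product of functions on cliques of $G$ can be computed in $d^{w+1}$ operations, up to a factor polynomial in the numbers of vertices and functions [15]. For fixed $w$, such a decomposition can be found in linear time [3].

## 3. Pricing Combinatorial Markets with Conditional Bets

Section 3.1 defines the width. Section 3.2 proves the lower bound, and Section 3.3 gives the algorithm. Section 3.4 describes the dependencies that trading can create.

### 3.1. Blocks and Width

For a nonempty set $C$ of types, define

$$V(C)=\bigcup_{e\in C}V_e,\qquad K(C)=\bigcap_{e\in C}T_e,\qquad H(C)=V(C)\setminus K(C).$$

We call $K(C)$ the *context* and $H(C)$ the *head* of $C$. If $z\in H(C)$, then some scope in $C$ contains $\{z\}\cup K(C)$.

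Given a partition of $\mathcal L$, draw an arc $C\to C'$ between distinct parts whenever $H(C)\cap V(C')\ne\emptyset$. Start from singletons, and merge the parts on a directed cycle as long as one exists. The resulting parts are the *blocks*.

**Lemma 3.1.** *The blocks do not depend on the order of merging.*

*Proof.* Suppose $\Pi$ refines a partition $\Pi^*$ with no directed cycle. Both $H$ and $V$ are monotone under inclusion. Hence an arc of $\Pi$ that crosses between parts of $\Pi^*$ gives an arc of $\Pi^*$. Every cycle of $\Pi$ therefore lies inside one part of $\Pi^*$, and merging it preserves refinement. It follows that any two final partitions refine each other. □

Let $G_C$ be the graph on $H(C)$ in which two variables are adjacent if they share a scope in $C$. The *width* of $\mathcal L$ is

$$w=\max\{\operatorname{tw}(G_C): C\text{ is a block}\}.$$

For example, let the variables be the winners of the games of a tournament. The matchup language of [7] has one type per game, conditioned on the games that feed it. There are no cycles, so the width is zero. The same holds for bets on each variable given its parents in any acyclic network.

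Now add unconditional bets on the final. The two types for the final merge, which moves the semifinals into the head. Their types merge next, and so on down the bracket. The result is a single block whose graph is a tree of triangles, of width two. The remaining bets in the first language of [7] add no edges.

A directed cycle is *chordless* if there are no other arcs among its members. Every directed cycle contains a chordless one among its members.

**Lemma 3.2.** *Let $F_1\to\dots\to F_m\to F_1$ be chordless, with indices modulo $m$. One of the following holds.*

- *(Shared case.) $m=2$ and there is $z\in H(F_1)\cap H(F_2)$.*
- *(Ring case.) There are distinct $z_i\in H(F_i)$ with $K(F_i)\cap\{z_1,\dots,z_m\}=\{z_{i-1}\}$ for all $i$.*

*Proof.* Intersecting heads give arcs in both directions, which forces $m=2$. If the heads are disjoint, choose $z_i\in H(F_i)\cap V(F_{i+1})$. Then $z_i\in K(F_{i+1})$. Conversely, $z_j\in K(F_i)$ gives an arc $F_j\to F_i$, so $j=i-1$. □

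### 3.2. Computational Complexity

We show that a market maker for $\mathcal L$ can solve any binary CSP on the graph of a block $C$.

Fix a value of $X_{K(C)}$, and trade only bets of types in $C$ whose conditions include that value. Conditioning on the value preserves both coherence and the loss bound. Deleting $K(C)$ changes no heads or arcs inside $C$. So, until Theorem 3.1, **we assume that $\mathcal L$ is a single block with empty context.**

*3.2.1. A Short Merging Schedule.* Our construction undoes the merges, and each step raises its parameters to a constant power. We therefore arrange the merges in $2r$ parallel steps.

Let $\Pi_r$ be the partition into singletons. For $k=r-1,\dots,0$, obtain $\Pi_k$ from $\Pi_{k+1}$ by merging cycles whose union has a context of size at least $k$, until none remains. Then $\Pi_0=\{\mathcal L\}$. If $E\in\Pi_k\setminus\Pi_{k+1}$, call the parts of $\Pi_{k+1}$ inside $E$ its *pieces*.

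**Lemma 3.3.** *Every piece of $E$ has an arc to another piece of $E$. The union of any cycle of pieces of $E$ has context $K(E)$.*

*Proof.* When a piece is first merged, it has an arc to a union of other pieces of $E$, and hence to one of them.

Let $Z$ be the union of a cycle of pieces. Then $|K(Z)|\le k$, by the definition of $\Pi_{k+1}$ or, if $k=r-1$, because $|T_e|<r$. Also $K(E)\subseteq K(Z)$ and $|K(E)|\ge k$. So the two contexts are equal. □

In each such $E$, choose a maximal family of disjoint chordless cycles of pieces. Call their unions *cores*, and call the remaining pieces *tails*. There is no cycle among the tails of $E$, so in particular their heads are disjoint. Let $\Pi_{k+1/2}$ be obtained from $\Pi_k$ by splitting each such $E$ into its cores and tails. We obtain successively finer partitions

$$\Pi_0,\ \Pi_{1/2},\ \Pi_1,\ \dots,\ \Pi_r. \tag{3.1}$$

*3.2.2. Tables.* The trader works with local marginals that may not come from any distribution, as in the Sherali–Adams hierarchy [21].

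A *signed table of order $\rho$* is a family $\sigma=(\sigma_U)_{|U|\le\rho}$ of signed measures on the sets $\Sigma^U$, $U\subseteq V$, that agree under marginalization. It is a *table* if these are probability distributions. A table is *genuine* if it consists of the marginals of one distribution on $\Sigma^V$. Inequalities between tables are entrywise.

Write $R_W$ for uniform resampling of the variables in $W$, so that

$$(R_W\sigma)_U=\sigma_{U\setminus W}\otimes\mathrm{unif}_{U\cap W}.$$

If $\psi$ is a function of at most $r$ variables, the product $\psi\sigma$ is a signed table of order $\rho-r$.

A table or distribution $Q$ is *$c$-smooth* if $Q\ge cR_{\{v\}}Q$ for all $v$. In that case

$$R_WQ\le c^{-|W|}Q\qquad\text{and}\qquad Q_U\ge (c/|\Sigma|)^{|U|}. \tag{3.2}$$

Given a smooth table $Q$ and a part $F$, put

$$D_F\sigma=\sigma_{K(F)}/Q_{K(F)}.$$

This is a function of $X_{K(F)}$. For instance, $D_F(\psi Q)=\mathbb E_Q[\psi\mid X_{K(F)}]$.

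*3.2.3. Gadgets.* We enlarge the alphabet by attaching bits to variables. Fix $p\in(0,1/2]$. A *gadget* on a partition consists of some parts called *senders*, one further part called the *receiver*, some bits, and a strictly positive distribution on those bits. Each of its parts $F$ has a *signal* $y_F\in\{0,1\}$, which is a function of the gadget's bits on a single scope of $F$. We require the following.

- **(G1)** For all values of the bits, the receiver's signal is the sum modulo 2 of the senders' signals.
- **(G2)** The signal of a sender $F$ is Bernoulli($p$). It is independent of the joint values of the other senders' signals and the bits on $K(F)$.
- **(G3)** The vector of signals is independent of the bits on the receiver's context.
- **(G4)** Flipping one bit changes the probability by a factor of at most $p^{-2}$.

A *transfer* is a function $D_F\sigma-D_Z\sigma$, where $\sigma$ is a signed table, and $F$ is a sender and $Z$ the receiver of one gadget.

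**Lemma 3.4.** *Let $\Pi^+$ and $\Pi$ be consecutive in (3.1), with $\Pi$ finer. There are at most $rn$ gadgets on $\Pi$, placing at most $r\Delta$ bits on each variable, with the following property.*

*Let $Q$ be a $c$-smooth table of order at least $2r$, and let $F\in\Pi$ lie in $F^+\in\Pi^+$. Let $\psi$ be a function of $X_{K(F)}$ with $|\mathbb E_Q[\psi\mid X_{K(F^+)}]|\le\gamma$. Then $\psi$ is uniformly within $\gamma c^{-r}$ of a sum of at most $r+1$ transfers. Each has $\sigma=\pm R_W(\psi Q)$ for some $W\subseteq K(F)$.*

*Proof.* If $K(F)=K(F^+)$, the empty sum works. There are two kinds of step to consider.

(1) *From $\Pi_k$ to $\Pi_{k+1/2}$.* By Lemma 3.3, only tails need attention. For each tail $F$ of $E$, choose an arc to another piece $\operatorname{next}(F)$ of $E$. Choose $z_F\in H(F)\cap V(\operatorname{next}(F))$, and attach a bit $\beta_F$ to it.

The chosen arcs arrange the tails into trees, each with a root that points into a core. Each tree is a gadget, with its members as senders and that core $Z$ as receiver. Put

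$$y_F=\beta_F\oplus\bigoplus_{\operatorname{next}(F')=F}\beta_{F'},\qquad y_Z=\beta_{\rm root}.$$

Since the tails of $E$ have disjoint heads, each $z_{F'}$ in this formula lies in $K(F)$. Thus $y_F$ depends on one scope of $F$. Draw the senders' signals independently from Bernoulli($p$). They determine the bits, since $\beta_F$ is the parity of the signals in the subtree of $F$.

Properties (G1) and (G4) are immediate. For (G2), suppose the bit $\beta_{F'}$ of this gadget lies on $K(F)$. Then $F'\to F$, so by acyclicity $F$ is not in the subtree of $F'$, and $\beta_{F'}$ does not involve $y_F$. For (G3), no bit of the gadget lies on $K(Z)=K(E)$.

Finally, take $\sigma=\psi Q$. Then $D_F\sigma=\psi$ and $|D_Z\sigma|\le\gamma$, so one transfer suffices.

(2) *From $\Pi_{k+1/2}$ to $\Pi_{k+1}$.* Only cores are split. Let $F_1,\dots,F_m$ form a core with context $K$, and write $K_i=K(F_i)$. Choose at most $r$ members, called *hubs*, whose contexts intersect in $K$: take $F_1$ and, for each variable of $K_1\setminus K$, a member whose context omits it.

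Make one gadget for each hub, with that hub as receiver and all other members as senders. Apply Lemma 3.2. In the shared case, attach one bit to $z$ and let it be both signals. In the ring case, attach a bit $\beta_i$ to each $z_i$, and put $y_{F_i}=\beta_{i-1}\oplus\beta_i$. Draw the senders' signals independently from Bernoulli($p$), and draw the bits uniformly given these signals.

Again (G1) and (G4) are immediate. In the shared case neither context carries a bit. In the ring case each $K_i$ carries exactly one, and flipping all the bits preserves every signal. That bit is therefore independent of all the signals. This proves (G2) and (G3).

Now let $F=F_i$. List the hub indices as $j_1,\dots,j_s$, and put $j_0=j_{s+1}=i$. Define

$$\sigma_0=\psi Q,\qquad \sigma_l=R_{K_i\setminus K_{j_l}}\sigma_{l-1}\quad(1\le l\le s).$$

Write $D_j$ for $D_{F_j}$. The $l$th resampling does not touch $K_{j_l}$, so $D_{j_l}\sigma_l=D_{j_l}\sigma_{l-1}$. Hence

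$$\psi=\sum_{l=0}^{s}\left(D_{j_l}\sigma_l-D_{j_{l+1}}\sigma_l\right)+D_i\sigma_s .$$

Each nonzero summand involves a hub and a different member, so it is a transfer with $\sigma=\pm\sigma_l$. Moreover $\sigma_s=R_{K_i\setminus K}(\psi Q)$ and $|(\psi Q)_K|\le\gamma Q_K$. By (3.2), $|D_i\sigma_s|\le\gamma c^{-r}$.

In both steps, each part places at most $r$ bits on a variable of its head. A variable lies in at most $\Delta$ heads, which gives the bound on bits. □

*3.2.4. Replication.* A *portfolio* $\phi=(\phi_e)$ assigns to each type a function of $X_{V_e}$. Put $\|\phi\|=\max_e\|\phi_e\|_\infty$. Its net payoff with respect to a partition and a table is

$$\Phi_{\Pi,Q}(\phi)=\sum_{F\in\Pi}\sum_{e\in F}\left(\phi_e-\mathbb E_Q[\phi_e\mid X_{K(F)}]\right).$$

For $\Pi_0$, this is an unconditional bet bought at its $Q$-price. For $\Pi_r$, it is a combination of bets of the language bought at their $Q$-prices. The next lemma moves one step from the first to the second. For signed tables, let $\|\sigma\|=\max_U\|\sigma_U\|_1$.

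**Lemma 3.5.** *Let $\Pi^+,\Pi$ be as in Lemma 3.4, and let $1/c$, $M$, $1/\varepsilon$ be positive integers. There are integers $1/c'$ and $M'$ with the following property. They do not depend on $d$, and for fixed $r,\Delta$ they are polynomial in $n,1/c,M,1/\varepsilon$.*

*Given a $c$-smooth table $Q$ of order $\rho\ge2r$ and a portfolio with $\|\phi\|\le M$, one can construct a portfolio $\phi'$ over $\Sigma'=\Sigma\times\{0,1\}^{r\Delta}$, and a linear map $\Lambda$ into signed tables of order $\rho-r$ over $\Sigma'$, such that:*

1. *$Q'=\Lambda Q$ is a $c'$-smooth table, $\|\phi'\|\le M'$, and $\|\Lambda\|\le2$.*
2. *$\Lambda$ sends the table of every $c$-smooth distribution to the table of a $c'$-smooth distribution.*
3. *For every outcome $(x,\beta)$ over $\Sigma'$,*
$$\Phi_{\Pi^+,Q}(\phi)(x)\le\Phi_{\Pi,Q'}(\phi')(x,\beta)+\varepsilon .$$

*Proof.* Set

$$\Theta=2(r+1)n^2Mc^{-r},\qquad \gamma=\frac{\varepsilon}{8\Theta^2},\qquad p=\gamma^2,\qquad\lambda=\gamma^3 .$$

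We have $\Phi_{\Pi^+,Q}(\phi)-\Phi_{\Pi,Q}(\phi)=\sum_{F\in\Pi}\psi_F$, where

$$\psi_F=\sum_{e\in F}\left(\mathbb E_Q[\phi_e\mid X_{K(F)}]-\mathbb E_Q[\phi_e\mid X_{K(F^+)}]\right).$$

Each $\psi_F$ is bounded by $2nM$ and has mean zero given $X_{K(F^+)}$. Round it toward zero to a multiple of $\gamma$, and apply Lemma 3.4 to the rounded function. This gives transfers, indexed by $j$, with senders $F_j$, receivers $Z_j$ and signed tables $\sigma_j$, such that

$$\Phi_{\Pi^+,Q}(\phi)\le\Phi_{\Pi,Q}(\phi)+\sum_j(D_{F_j}\sigma_j-D_{Z_j}\sigma_j)+\gamma\Theta^2 . \tag{3.3}$$

By (3.2), $\sum_j|\sigma_j|\le\Theta Q$.

*The map.* Let $\nu$ be the product of the gadget distributions, padded with independent uniform bits so that each variable has exactly $r\Delta$ bits. Let $y_j$ be the signal of $F_j$ in the gadget of transfer $j$. Put $\chi_j=(y_j-p)/(p(1-p))$, so that $\mathbb E_\nu\chi_j=0$, $\mathbb E_\nu|\chi_j|=2$ and $|\chi_j|\le1/p$. Define

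$$\Lambda Q=Q\otimes\nu-\lambda\sum_j\sigma_j\otimes(\chi_j\nu). \tag{3.4}$$

Recall that $\sigma_j=\pm R_W(\psi Q)$. Holding the rounded functions $\psi$ fixed, formula (3.4) defines a linear map of $Q$, with $\|\Lambda\|\le1+2\lambda\Theta\le2$.

The second term in (3.4) has total mass zero. Entrywise,

$$Q'=(1+\xi)\,Q\otimes\nu\qquad\text{with}\qquad|\xi|\le\gamma\Theta\le\tfrac12 . \tag{3.5}$$

Thus $Q'$ is a table. By (G4), it is $c'$-smooth for $c'=cp^{2r\Delta}/3$. The same formula and estimates apply to any $c$-smooth distribution on $\Sigma^V$, and the formula commutes with taking marginals. This proves (2).

*The portfolio.* For a gadget with receiver $Z$, put

$$u=\sum_{\text{senders }F}y_F-y_Z .$$

By (G1), $u\ge0$ for all values of the bits. (For a ring, this is a cycle inequality of the cut polytope [2].) Form $\phi'$ from $\phi$ by adding the terms of $u/\lambda$ for every gadget. Each signal is assigned to a type of its own part whose scope determines it. We may take $M'=M+rn/\lambda$, which completes (1).

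*The prices of the signals.* Fix a gadget with $s$ senders and one of its senders $F$. By (G2) and independence of the gadgets, $\mathbb E_\nu[(y_F-p)\chi_j\mid\beta_{K(F)}]$ equals $1$ if transfer $j$ uses this gadget and this sender, and $0$ otherwise. Summing over those $j$, we get

$$\mathbb E_{Q'}[y_F\mid x_{K(F)},\beta_{K(F)}]=p-\frac{\lambda}{1+\xi}\sum_jD_F\sigma_j .$$

For the receiver, let $p_0=\mathbb E_\nu y_Z=(1-(1-2p)^s)/2\ge sp-s^2p^2$. By (G3), $\mathbb E_\nu[(y_Z-p_0)\chi_j\mid\beta_{K(Z)}]$ equals $(1-2p)^{s-1}$ if transfer $j$ uses this gadget, and $0$ otherwise. Summing over those $j$,

$$\mathbb E_{Q'}[y_Z\mid x_{K(Z)},\beta_{K(Z)}]=p_0-\frac{\lambda(1-2p)^{s-1}}{1+\xi}\sum_jD_Z\sigma_j .$$

In each formula, $\xi$ is the value from (3.5) for the context in question, so $|1/(1+\xi)-1|\le2\gamma\Theta$.

Since $u\ge0$, the added terms contribute to $\Phi_{\Pi,Q'}(\phi')$ at least

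$$\sum_j(D_{F_j}\sigma_j-D_{Z_j}\sigma_j)-2\gamma\Theta^2-(2\gamma\Theta+4np)\Theta-\frac{rn^3p^2}{\lambda}.$$

The three error terms total at most $6\gamma\Theta^2$.

Finally, by (3.5), passing from $Q$ to $Q'$ changes the conditional expectation of each original $\phi_e$ by at most $4\gamma\Theta M$. These changes total at most $\gamma\Theta^2$. Together with (3.3), the overall error is at most $8\gamma\Theta^2=\varepsilon$. This proves (3). □

The construction is efficient. Every attached bit is a parity of independent bits, so the Fourier coefficients of $\nu$ and $\chi_j\nu$ are explicit products, and they give the marginals needed in (3.4). Because of the rounding, the bit length of the coefficients of $\Lambda$ is bounded independently of that of $Q$.

We now return to arbitrary languages.

**Theorem 3.1.** *There is a computable function $a=a(r,\Delta)$ with the following property. Let $\mathcal L$ have $n$ types, arity at most $r$ and degree at most $\Delta$, and let $C$ be a block. Any binary CSP on $G_C$ with $d$ values can be decided by trading against a market maker for $\mathcal L$ with alphabet size $d'=2^{2r^2\Delta}d$ and a tolerance satisfying $1/\eta\le(2n)^ad^r$.*

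*If the loss bound is $L$, the procedure uses at most $(2n)^ad^{O(r^2)}L^3$ rounds over all its runs. Its remaining work is polynomial in this bound and in the market maker's running time.*

*Proof.* As above, assume that $\mathcal L=C$ has empty context. Let $\phi_e$ be the indicator that some constraint inside $V_e$ is violated. The solutions are the outcomes with $\sum_e\phi_e=0$.

Put $\rho=r(2r+1)$. Let $\mathcal P$ be the polytope of tables $\mu$ of order $\rho$ with $\mathbb E_\mu\phi_e=0$ for all $e$. It contains the table of the point mass at any solution.

*Testing one table.* Given $\mu\in\mathcal P$, resample each variable independently with probability $c=1/(4rn)$. That is, apply $\prod_v((1-c)I+cR_{\{v\}})$. The result is $c$-smooth, and under it $\sum_e\mathbb E\phi_e\le1/4$.

Apply Lemma 3.5 along the $2r$ steps of (3.1), with $\varepsilon=1/(8r)$. Let $\Lambda$ now denote the composition of the resampling and the $2r$ maps. It has norm at most $4^r$ and sends genuine tables to genuine tables. We obtain a $c'$-smooth table $Q'=\Lambda\mu$ of order $r$, and a portfolio with $\|\phi'\|\le M'$, such that

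$$\sum_e\phi_e\le\tfrac12+\sum_e\left(\phi'_e-\mathbb E_{Q'}[\phi'_e\mid X_{T_e}]\right) \tag{3.6}$$

at every outcome over the enlarged alphabet. Both $M'$ and $1/c'$ are bounded by a power of $2n$ that depends only on $r$ and $\Delta$.

Start a fresh run of the market maker with $\eta=1/(16nM'd'^r)$. Whenever some bet $A|B$ is priced below $Q'(A|B)-\eta$, buy one share of it. Continue for at most

$$\tau=\left\lceil (L+1)(d'/c')^r/\eta\right\rceil$$

rounds. There are two cases.

(1) *In some round no bet is priced that low.* Let $P$ witness coherence in that round. Then $P(A|B)\ge Q'(A|B)-2\eta$ for every bet. So for each type and each condition, the conditional distributions of $P$ and $Q'$ are within $4\eta d'^r$ in $\ell_1$. Taking $P$-expectations in (3.6) gives

$$\mathbb E_P\sum_e\phi_e\le\tfrac12+4\eta d'^rnM'=\tfrac34 .$$

The sum is a nonnegative integer, so the CSP has a solution.

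(2) *All $\tau$ purchases are made.* For a table $\mu^*$, let $J(\mu^*)$ be the sum of the expected net payoffs of these purchases under $\Lambda\mu^*$. This is a linear function of $\mu^*$. By (3.2), each purchase has expected payoff at least $\eta(c'/d')^r$ under $Q'$, so

$$J(\mu)\ge L+1 .$$

If $\mu^*$ is genuine, so is $\Lambda\mu^*$, and bounded loss gives $J(\mu^*)\le L$. We have found a linear inequality that separates $\mu$ from every genuine table.

*Choosing the tables.* Let $\mu$ be the point of least Euclidean norm in $\mathcal P$ that satisfies all inequalities $J\le L$ found so far. This is a convex quadratic program, solvable in polynomial time [12]. If there is no such point, report that the CSP has no solution. This is correct because no genuine table is ever removed. Otherwise test $\mu$, and either report that a solution exists or add the new inequality.

It remains to bound the number of tests. Each payoff is bounded by one in absolute value, so $J$ has Euclidean Lipschitz constant at most $\tau4^rd^{\rho/2}$. For consecutive points $\mu$ and $\tilde\mu$, convexity and the minimality of $\mu$ give

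$$\|\tilde\mu\|_2^2\ge\|\mu\|_2^2+\|\tilde\mu-\mu\|_2^2\ge\|\mu\|_2^2+\frac1{\tau^216^rd^\rho}.$$

Every table has squared norm at most $(rn+1)^\rho$. Hence there are at most $1+(rn+1)^\rho\tau^216^rd^\rho$ tests, each of at most $\tau$ rounds. The coefficients of $J$ depend only on $\Lambda$ and the trades made, so their lengths do not accumulate from test to test. □

**Corollary 3.1.** *Let $\mathcal C$ be a recursively enumerable class of languages of bounded arity and unbounded width. No market maker for $\mathcal C$ has cost $f(\mathcal L)d^{O(1)}$ unless FPT = W[1]. None has cost $f(\mathcal L)d^{o(w/\log w)}$ unless ETH fails.*

*Proof.* The graphs of the widest blocks of languages in $\mathcal C$ form a recursively enumerable class of unbounded treewidth. Given a CSP on such a graph $G$, find a corresponding language by enumeration, and apply Theorem 3.1 with $\Delta=n$. A market maker of cost $f(\mathcal L)d^\kappa$ yields running time $f'(G)d^{O(\kappa+1)}$, where the implied constant depends on the arity and the market maker but not on $G$. Now apply (T1). □

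**Corollary 3.2.** *Fix $r$ and $\Delta$, and put $d_0=2^{2r^2\Delta+2}$. Consider a market maker for a class of languages of arity at most $r$ and degree at most $\Delta$, over an alphabet of size $d_0$. Suppose it has cost $\Gamma$ on a language of sufficiently large width $w$. Then 3-SAT with at most $w^\delta$ variables and at most $w^\delta$ clauses has circuits of size $\Gamma^{O(1)}$.*

*In particular, suppose that for every $g$ the class contains a language of width at least $g$ with $g^{O(1)}$ types. Then polynomial cost implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Encode a formula as a binary CSP with four values on a grid. Cell $(i,j)$ holds the value of variable $j$ and a flag saying whether clause $i$ is satisfied by the first $j$ variables. Vertical constraints copy values, and horizontal constraints update flags. The first column initializes the flags, and the last requires them to be set.

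By (T2), this grid is a minor of the graph of a widest block. Transfer the CSP to that graph by imposing equality within each branch set. Hardwire the language and the minor, and apply Theorem 3.1 with $d=4$. □

### 3.3. Tractable Betting Languages

Order the blocks $C_1,\dots,C_q$ so that all arcs point forward, and write $H_j=H(C_j)$ and $K_j=K(C_j)$. The heads are disjoint, since intersecting heads would give a cycle. Let $V_0$ be the set of variables in no head. Then $K_j\subseteq V_0\cup H_1\cup\dots\cup H_{j-1}$.

Let $\mathcal M$ be the set of distributions

$$P(x)=d^{-|V_0|}\prod_{j=1}^qP_j(x_{H_j}\mid x_{K_j}),\qquad P_j(x_{H_j}\mid x_{K_j})\propto\prod_{e\in C_j}h_e(x_{V_e}), \tag{3.7}$$

where the factors $h_e$ are positive and $P_j$ is normalized separately for each $x_{K_j}$. This is a chain graph factorization [15]. The uniform distribution belongs to $\mathcal M$.

**Theorem 3.2.** *Under LMSR, every trade preserves $\mathcal M$, and a trade of type $e$ changes only $h_e$. Given optimal tree decompositions of the block graphs, a price can be computed and a trade executed in $(n|V|)^{O(1)}d^{w+1}$ arithmetic operations. For bounded arity and width, a rounded version of LMSR is a market maker of cost polynomial in $n$ and $d$.*

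*Proof.* Sum out the later blocks in reverse order. The earlier factors do not involve $H_j$, so $P_j$ is the conditional distribution of $X_{H_j}$ given $X_{K_j}$.

For $e\in C_j$, we have $K_j\subseteq T_e$ and $V_e\setminus K_j\subseteq H_j$. The condition of a bet of type $e$ therefore fixes $x_{K_j}$. Its price is a ratio of clique marginals of $P_j(\cdot\mid x_{K_j})$, which (T3) computes.

The multiplier $m$ in (2.1) depends only on $X_{V_e}$. It has mean one given $X_{T_e}$, and hence given $X_{K_j}$. Thus $mP_j$ is already normalized, and replacing $h_e$ by $mh_e$ executes the trade. At most $d^{w+1}$ entries change.

For the rounded version, take $b=1/\eta$, and round prices up by at most $\eta/2$, without exceeding one. In round $\tau$, multiply $h_e$ by a dyadic approximation to $m$ whose logarithm is accurate to within $\zeta_\tau=\eta/(4\tau^2)$, and define the new distribution by (3.7). Coherence is immediate. The logarithm of each normalizing constant changes by at most $\zeta_\tau$, so the loss is at most

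$$b|V|\log d+2b\sum_\tau\zeta_\tau\le b|V|\log d+1 .$$

All numbers involved have polynomial length. □

The exact update also allows zero factors, provided every $P_j$ is defined and conditions have positive probability. This is how impossible brackets are excluded in a tournament. One can also sample from (3.7) block by block, and so estimate the probability of any efficiently recognizable event to small additive error.

**Corollary 3.3.** *Assume FPT $\neq$ W[1]. For a recursively enumerable class of languages of bounded arity, the following are equivalent.*

1. *Some market maker has cost polynomial in $n$ and $d$.*
2. *Rounded LMSR can be implemented with cost polynomial in $n$ and $d$.*
3. *The class has bounded width.*

*Proof.* Combine Theorem 3.2 and Corollary 3.1. □

### 3.4. Dependencies Created by Trading

One might hope that a market with only conditional bets stays in a small part of $\mathcal M$. Each such bet leaves the probability of its own condition unchanged, and the dimension of $\mathcal M$ can exceed the number of independent prices. However, conditional trades do not commute. Buying two bets and then selling them in the same order can move probability from one condition to the other. These movements fill out the entire model.

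**Theorem 3.3.** *For every language and every $d\ge2$, the distributions reachable from the uniform distribution by finitely many LMSR purchases and sales are exactly the members of $\mathcal M$.*

Call $u$ an *ancestor* of $v$ if there is a sequence $u=v_0,\dots,v_s=v$, with $s\ge0$, in which each step has $v_{i-1}\in V(C)$ and $v_i\in H(C)$ for some block $C$.

**Corollary 3.4.** *Two variables remain independent under every sequence of LMSR trades if and only if they have no common ancestor.*

The dependence between first-round games observed in [7] is an instance of the same mechanism. An unconditional bet on a later game puts the earlier games in one block.

## Appendix A. One Unconditional Bet on Binary Variables

Record a tournament as bits $X_1,\dots,X_m$, which say, in order of play, which side won each game. Suppose each game may be bet on given the results of at most two designated earlier games. This language has width zero. We show what happens when agents may also bet outright on which half of the bracket produces the champion.

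**Proposition A.1.** *Consider the class of all such languages with the type $(X_m\mid\emptyset)$ added, and with $d=2$. No market maker for this class has polynomial cost unless P = NP.*

*Proof.* Let the variables be the inputs and gates of a circuit of fan-in two, with output gate $X_m$. Condition each gate on its inputs. A *gate bet* says that a gate has the correct value, given particular values of its inputs. A *run* is an outcome in which all gates are correct.

Put $\eta=1/(4m)$, $N_1=\lfloor L/\eta\rfloor+1$ and $N_2=\lfloor(L+N_1)/\eta\rfloor+1$. Repeatedly buy the outright bet $\{X_m=1\}$ or a gate bet, whenever its price is below $1-\eta$. Buy the outright bet at most $N_1$ times and each gate bet at most $N_2$ times. Stop when no purchase is possible. We claim that the circuit is satisfiable exactly when the outright bet does not reach its limit.

No gate bet loses money in a run. If there is a satisfying run, then $N_1$ outright purchases would earn more than $L$ in it. So the limit is not reached.

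Conversely, suppose the limit is not reached. A gate bet whose condition occurs in some run cannot reach its limit either, since the total payoff in that run would exceed $N_2\eta-N_1>L$. So these bets and the outright bet all end with prices at least $1-\eta$.

Let $P$ witness coherence at the end. In any outcome that is not a run, the inputs of the first incorrect gate agree with some run. Hence each gate is the first incorrect one with probability at most $2\eta$. Also $P(X_m=0)\le2\eta$. There are at most $m-1$ gates, so these probabilities total at most $1/2$, and a satisfying run exists. □

## Appendix B. Proofs

**Proof of Theorem 3.3**

*Proof.* The set $\mathcal M$ is a connected analytic manifold, since it is a product of exponential families, one for each block and each value of its context. Represent tangent vectors as changes in $\log P$.

For a set $F$ of types and a value $k$ of its context, let $\mathcal W(F,k)$ be the span of the indicators $1\{X_{V_e}=x_{V_e}\}$ with $e\in F$ and $x_{K(F)}=k$. It contains the indicator of $\{X_{K(F)}=k\}$. Let $\mathcal W_P(F,k)$ be its subspace of functions with $P$-mean zero. By (3.7), the tangent space of $\mathcal M$ at $P$ is the sum of the spaces $\mathcal W_P(C,k)$ over blocks $C$ and values $k$.

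By (2.1), trading $A|B$ is the flow of the analytic vector field $1_B(1_A-P(A|B))$. By Theorem 3.2, this flow preserves $\mathcal M$. The orbit theorem [23] states that the set reachable from a point, by following a family of analytic vector fields forward and backward, is a connected immersed analytic submanifold. These *orbits* partition $\mathcal M$.

Call $F$ *available* if $\mathcal W_P(F,k)$ is tangent to the orbit of $P$ for all $P\in\mathcal M$ and all $k$. Singletons are available. We show that the union of a chordless cycle $F_1,\dots,F_m$ of available parts is available. By Lemma 3.1, all blocks are then available. So every orbit is open, and connectedness leaves only one orbit.

*Commutators.* Write $K_i=K(F_i)$. Fix an outcome $x$ and an index $i$, and put

$$B_1=\{X_{K_i}=x_{K_i}\},\qquad B_2=\{X_{K_{i+1}}=x_{K_{i+1}}\}.$$

Let $A_1$ and $A_2$ be events that depend on one scope of $F_i$ and of $F_{i+1}$, respectively. Put $p_l=P(A_l|B_l)$ and $\xi_l=1_{B_l}(1_{A_l}-p_l)$. Both fields are tangent to every orbit, and so is their Lie bracket. The derivative of $p_2$ along $\xi_1$ is $\mathbb E_P[\xi_1\xi_2]/P(B_2)$, and symmetrically for $p_1$. Therefore

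$$[\xi_1,\xi_2]=\mathbb E_P[\xi_1\xi_2]\left(\frac{1_{B_1}}{P(B_1)}-\frac{1_{B_2}}{P(B_2)}\right). \tag{B.1}$$

Call the field in parentheses the *swap* of $B_1$ and $B_2$. If the scalar factor is not identically zero on an orbit, then by analyticity it is nonzero on a dense subset of that orbit. By continuity, the swap is then tangent to the whole orbit. We now choose $A_1$ and $A_2$ so that this happens on every orbit, using Lemma 3.2.

In the shared case, take $A_1=A_2=A=\{X_z=x_z\}$. Then

$$\mathbb E_P[\xi_1\xi_2]=P(AB_1B_2)(1-p_1)(1-p_2)+P(\bar AB_1B_2)p_1p_2>0 .$$

In the ring case, take $A_1=\{X_{z_i}=x_{z_i}\}$ and $A_2=\{X_{z_{i+1}}=x_{z_{i-1}}\}$. Since $B_2\subseteq A_1$,

$$\mathbb E_P[\xi_1\xi_2]=(1-p_1)\,P(B_1B_2)\,\big(P(A_2|B_1B_2)-p_2\big).$$

If $m=2$, then $B_1\subseteq A_2$ and this is positive.

If $m>2$, go through the other members $j=i+2,\dots,i-1$ in order. For each value of $X_{K_j}$, apply (2.1) with parameter $\alpha$ to the event $\{X_{z_j}=X_{z_{j-1}}\}$, conditioned on that value. Since $F_j$ is available, these flows are tangent to every orbit. Their trajectories thus stay locally, and hence globally, in one orbit.

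Let $\alpha\to\infty$. By induction, the distribution after step $j$ converges to one whose support is exactly $\{X_{z_{i+1}}=\dots=X_{z_j}\}$. Indeed, $K_j$ contains only one of the ring variables, so every normalizing probability at step $j$ has a positive limit. Among the ring variables, $B_1$ restricts only $z_{i-1}$ and $B_2$ only $z_i$. Hence, in the final limit,

$$P(B_1B_2)>0,\qquad P(A_2|B_1B_2)=1,\qquad p_2<1 .$$

The scalar factor in (B.1) is therefore nonzero for large finite $\alpha$.

*Combining the swaps.* Let $E$ be the union of the cycle, and fix a value $k$ of $K(E)=\bigcap_iK_i$. Form a graph on the pairs $(i,k_i)$, where $k_i$ is a value of $X_{K_i}$ extending $k$. For every $x$ extending $k$, join $(i,x_{K_i})$ to $(i+1,x_{K_{i+1}})$.

This graph is connected. All pairs arising from one $x$ are connected, and changing one variable outside $K(E)$ leaves at least one of those pairs unchanged. Swaps telescope along paths, so the swap of any two of these conditions is tangent to every orbit. Together with the spaces $\mathcal W_P(F_i,k_i)$, the swaps span $\mathcal W_P(E,k)$. Thus $E$ is available. □

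**Proof of Corollary 3.4**

*Proof.* By Theorem 3.3, the question is whether $X_u$ and $X_v$ are independent throughout $\mathcal M$. The ancestors of a variable form a union of heads and variables of $V_0$, which contains the context of each of those heads. If the two sets of ancestors are disjoint, summing out the other variables in (3.7) leaves a product over the two sets. So $X_u$ and $X_v$ are independent.

For the converse, note first that each $G_C$ is connected. This follows by induction over merges. The context of a part lies in all of its scopes, and consecutive parts of a cycle share a variable outside the merged context.

Draw an arrow $z\to z'$ when $z'\in H(C)$ and the two variables share a scope in the block $C$. By connectedness, ancestry is reachability along arrows. If $u$ and $v$ have a common ancestor, choose one together with paths to $u$ and $v$ of least total length. The paths meet only at their origin.

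For each arrow $z\to z'$ on these paths, multiply the corresponding factor of the uniform distribution by $e^{\alpha1\{x_z=x_{z'}\}}$. Each path enters a head at most once, so the equalities in a block can be satisfied for every value of its context. Hence $P(X_u=X_v)\to1$ as $\alpha\to\infty$. By symmetry among the values, both variables remain uniform. They are therefore dependent for large $\alpha$. □
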